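\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,booktabs,natbib}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\lpsi}{\underline{\psi}}
\newcommand{\lth}{\underline{\theta}}
\newcommand{\tP}{\widetilde P}
\newcommand{\tmu}{\widetilde\mu}
\newcommand{\tnu}{\widetilde\nu}
\allowdisplaybreaks

\title{The limits of algorithm-agnostic inference on variable importance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intrinsic variable importance is defined without reference to a prediction algorithm, but the standard confidence intervals for it require algorithms that converge faster than $n^{-1/4}$. We determine what can be inferred without this assumption, for binary outcomes and general predictiveness measures. When the conditional law of the features of interest is known, the best valid lower confidence bound converges to the smallest importance that survives adjustment for an unobserved independent covariate. We characterize the measures for which nothing is lost; they include $R^2$ and deviance. For the area under the ROC curve (AUC), the limit is exactly half the $R^2$ of the best predictor that is independent of the remaining features. For classification accuracy, it is zero unless the features move the risk by more than one half. For every measure that loses something, the $n^{-1/4}$ rate is necessary for root-$n$ accuracy. If the reduced regression is known up to an error $\varepsilon$ and the covariate law up to an error $\delta$, the minimax price of validity is of order $\min(\varepsilon,\delta)^2$ for deviance, $\varepsilon\min(\varepsilon,\delta)$ for $R^2$, and at least $\varepsilon^2$ for accuracy and AUC.

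\begin{center}{\small\textbf{Keywords:} variable importance; lower confidence bounds; machine learning; double robustness.}\end{center}
\end{abstract}

\section{Introduction}

A claim that certain features improve the prediction of an outcome is most convincing when it does not depend on the algorithm that the analyst happened to use. \citet{wgsc} gave such claims a general form. They defined importance as the predictiveness of the best function of all features minus that of the best function that omits the features of interest, and they developed efficient inference for a broad class of predictiveness measures. Their parameter involves no algorithm, but the validity of their intervals does. Both oracle prediction functions must be estimated with error $o_P(n^{-1/4})$. If the algorithm does poorly on the reduced problem, its failure is credited to the omitted features. It is therefore natural to ask how much importance can be established by a procedure that stays valid however the algorithm performs.

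Some knowledge about the covariates is needed, since conditional independence is otherwise untestable \citep{shah}. A standard choice is the conditional law of the features of interest given the others, which is known in randomized experiments and can sometimes be learned from unlabeled data \citep{candes}. Even then, upper confidence bounds are uninformative, but lower bounds need not be. The floodgate method of \citet{zhang} gives lower bounds for $R^2$-based importance that are valid for any working regression function. Its extensions to classification target other parameters, namely a mean absolute deviation and an expected total variation distance \citep{zhang,wang}. For general losses, \citet{reyero} use the covariate law to avoid refitting, but their efficiency theorem retains the $n^{-1/4}$ conditions. A further line of work concerns the null hypothesis of zero importance \citep{verdinelli,lundborg,semiko}. To our knowledge, it has not been determined which measures in the framework of \citet{wgsc} admit consistent lower bounds without assumptions on the algorithm. In particular, the question is open for accuracy and AUC, the two measures used in their simulations and their HIV-1 analysis.

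In this article, we answer it for binary outcomes. For any continuous predictiveness measure, we identify the exact limit of valid lower bounds, which we call the \emph{certifiable importance} (Theorem~\ref{thm:limit}). We characterize the measures for which it always equals the importance (Theorem~\ref{thm:full}). We compute it in closed form for accuracy and for a family of rank-based measures containing the AUC (Theorem~\ref{thm:closed}), and give explicit finite-sample bounds that approach it (Theorem~\ref{thm:bounds}). We then show that a measure either needs no assumption on the algorithm for consistency, or needs the $n^{-1/4}$ rate for root-$n$ accuracy (Theorem~\ref{thm:quarter}). Finally, we drop the assumption that the covariate law is known and obtain matching minimax rates, which show that deviance is strictly more robust than $R^2$ (Theorem~\ref{thm:price}). Our results also bear on the request in \citet{wgsc} for a more powerful test of zero importance. With a known covariate law, such a test exists for $R^2$, deviance and AUC. For accuracy, the rate of their test cannot be improved under their conditions (Proposition~\ref{prop:margin}).

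Several of our tools are borrowed. Bounding a semicontinuous functional by its infimum over a confidence region is due to \citet{donoho}, and our compactness argument is the usual construction of a Young measure. Hiding independent randomness in small cells of the covariate space is a standard route to impossibility results; see \citet{robins}, \citet{barber} and \citet{shah} for related constructions. The class of convex functions in Theorem~\ref{thm:full} was introduced by \citet{latala} to study functional inequalities; see also \citet{chafai}. The minimax formulation in Section~\ref{sec:ext} is a one-sided version of that of \citet{bkw}.

The article proceeds as follows. Section~\ref{sec:def} defines certifiable importance and lists examples. Section~\ref{sec:known} treats a known covariate law. Section~\ref{sec:ext} treats partially trusted algorithms and estimated covariate laws. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:disc} concludes. All proofs are in the Supplementary Material.

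\section{Certifiable variable importance}\label{sec:def}

\subsection{Data structure and notation}

We observe $n$ independent copies of $(X,Y)$, where $Y\in\{0,1\}$. We write $X=(W,Z)$, with $W=X_s$ the features of interest and $Z=X_{-s}$ the remaining features. A distribution $P$ is determined by the law of $Z$, the conditional law $Q(\cdot\mid z)$ of $W$, and the risk $\mu(x):=E(Y\mid X=x)$. The reduced risk is $\mu_s(z):=\int\mu(w,z)Q(dw\mid z)$. The laws of $\mu(X)$ and $\mu_s(Z)$ are denoted by $\nu$ and $\nu_s$. We always assume that $\bar\mu:=E(Y)$ lies in $(0,1)$. Our definitions are invariant under bimeasurable recodings of $W$ and of $Z$, so we choose their sample spaces freely among standard Borel spaces.

Suppose that a real variable $A$ has conditional distribution function $F(\cdot\mid z)$ and left-continuous quantile function $q(\cdot\mid z)$. Its \emph{conditional rank} is $T:=(1-U')F(A-\mid Z)+U'F(A\mid Z)$, where $U'$ is an independent uniform variable. Then $T$ is uniform on $[0,1]$ and independent of $Z$, and $A=q(T\mid Z)$ almost surely \citep{rusch}. The unconditional rank is defined in the same way.

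Fix $\alpha\in(0,1)$. A possibly randomized statistic $L$ is a \emph{valid} lower bound for a parameter $\psi$ over a model if $P\{L>\psi(P)\}\le\alpha$ for every $P$ in the model. We write $\mathcal M_Q$ for the model of all distributions with a given $Q$.

\subsection{Oracle predictiveness and certifiable importance}

Given a predictiveness measure $V$, the oracle predictiveness of a covariate vector is the supremum of $V(f,P)$ over all functions $f$ of that vector. Let $\mathcal N$ be the set of laws on $[0,1]$ with mean in $(0,1)$, with the weak topology. Write $\nu\preceq\nu'$ if there are $A\sim\nu$ and $A'\sim\nu'$ with $E(A'\mid A)=A$. We use two conditions.
\begin{enumerate}
\item[(H1)] (\emph{continuity}) The oracle predictiveness of any covariate vector equals $H(\nu)$, where $\nu$ is the law of the corresponding risk, and $H:\mathcal N\to\mathbb R$ is continuous and nondecreasing for $\preceq$.
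\item[(H2)] (\emph{differentiability}) There is a continuous map $(\nu,t)\mapsto\Phi_\nu(t)$ on $\mathcal N\times[0,1]$ such that $H(\nu')-H(\nu)=\int_0^1\int\Phi_{\nu+r(\nu'-\nu)}\,d(\nu'-\nu)\,dr$ for all $\nu,\nu'\in\mathcal N$.
\end{enumerate}
Condition (H1) is assumed throughout; its monotonicity part says that an oracle is never harmed by more covariates. Condition (H2) is used only in Theorem~\ref{thm:full}. The importance of $W$ is
\[\psi(P):=H(\nu)-H(\nu_s).\]

Let $U$ be uniform on $[0,1]$ and independent of $X$. A \emph{refinement} of $P$ is a law $\tP$ of $(X,U,Y)$ of this kind whose $(X,Y)$-margin is $P$. Equivalently, it is a measurable risk function $\tmu(x,u)\in[0,1]$ with $\int_0^1\tmu(x,u)\,du=\mu(x)$ almost surely. Let $\psi(\tP)$ be the importance of $W$ when the remaining features are $(Z,U)$. We define the \emph{certifiable importance} as
\[\lpsi(P):=\inf\{\psi(\tP):\tP\text{ is a refinement of }P\}.\]
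Clearly $0\le\lpsi\le\psi$. The variable $U$ is not a confounder, since it is independent of all observed features. We call a measure \emph{fully certifiable} if $\lpsi(P)=\psi(P)$ for every $P$.

\subsection{Examples of predictiveness measures}

In each of the four main examples of \citet{wgsc}, $\psi=\theta/N(\bar\mu)$ for a known normalization $N$. The first three are \emph{loss-based}: for a continuous convex $\Phi$ on $[0,1]$,
\[\theta=\theta_\Phi:=E\,\Phi\{\mu(X)\}-E\,\Phi\{\mu_s(Z)\}.\]

\noindent\emph{Example 1: $R^2$.} Here $\Phi(t)=t^2-t$ and $N(\bar\mu)=\bar\mu(1-\bar\mu)$.\medskip

\noindent\emph{Example 2: deviance.} Here $\Phi(t)=t\log t+(1-t)\log(1-t)$ and $N=-\Phi$.\medskip

\noindent\emph{Example 3: classification accuracy.} Here $\Phi(t)=\max(t,1-t)$ and $N=1$.\medskip

\noindent\emph{Example 4: AUC and other rank-based measures.} Let $\Phi$ be continuous and convex with $\Phi(0)=\Phi(1)=0$, and put $\ell(r):=-\Phi'(1-r)$, which is nondecreasing and integrable. Let $V(f,P):=E\{Y\ell(R_f)\}$, where $R_f$ is the rank of $f(X)$. By the rearrangement inequality and Fubini's theorem, the oracle predictiveness is
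\begin{equation}\label{eq:gamma}
\Gamma_\Phi(\nu):=\max\{E[A\ell(R)]:A\sim\nu,\ R\text{ uniform}\}=-\int_0^1\Phi\{\nu(u,1]\}\,du,
\end{equation}
and the maximum is attained when $R$ is the rank of $A$. Thus $\theta=\Gamma_\Phi(\nu)-\Gamma_\Phi(\nu_s)$. For $\Phi(t)=t^2-t$, we obtain $\Gamma(\nu)=\frac12\iint|a-a'|\,\nu(da)\nu(da')$. With ties counted as one half, the oracle AUC is $\frac12+\Gamma(\nu)/\{2\bar\mu(1-\bar\mu)\}$, so $N(\bar\mu)=2\bar\mu(1-\bar\mu)$. The choice $\Phi(t)=t\log t$ with $N(\bar\mu)=\bar\mu$ gives the area under the lift curve.\medskip

All of these satisfy (H1), and Examples 1--3 and the AUC satisfy (H2). The numerator $\theta$ is itself an importance of the form in (H1). Refinements preserve $\bar\mu$, so $\lpsi=\lth/N(\bar\mu)$. A nonnegative lower bound for $\theta$, divided by an upper confidence bound for $N(\bar\mu)$, is a lower bound for $\psi$, with the two error probabilities added. We therefore state some results for $\theta$.

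\section{Inference with a known covariate law}\label{sec:known}

\subsection{The best possible lower bound}

\begin{thm}\label{thm:limit}
Suppose that (H1) holds, and fix $Q$.
\begin{enumerate}
\item[(a)] Let $P_0\in\mathcal M_Q$ be such that $Z$ has no atoms. For every $n$, every $L$ that is valid over $\mathcal M_Q$ satisfies $P_0\{L>\lpsi(P_0)\}\le\alpha$. This remains true if $L$ is only valid over the distributions with the same law of $X$ as $P_0$.
\item[(b)] There are bounds $L_n$, valid over $\mathcal M_Q$ for every $n$, that converge in probability to $\lpsi(P_0)$ under every such $P_0$.
\end{enumerate}
\end{thm}

The gap between $\lpsi$ and $\psi$ can therefore be closed only by assumptions on the risk function. Qualitative smoothness assumptions do not help. For a fixed law of $X$ on $\mathbb R^p$, both $\psi$ and the law of the sample are continuous in $\mu\in L_1$, so validity for all infinitely differentiable risk functions implies validity for all risk functions.

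\subsection{Fully certifiable measures}

Let $\mathcal L$ be the class of continuous functions on $[0,1]$ that are either affine, or twice continuously differentiable on $(0,1)$ with $\Phi''>0$ and $1/\Phi''$ concave.

\begin{thm}\label{thm:full}
Under (H1) and (H2), a measure is fully certifiable if and only if
\begin{enumerate}
\item[(i)] $\Phi_\nu\in\mathcal L$ for every $\nu\in\mathcal N$, and
\item[(ii)] $\Phi_{\nu'}-\Phi_\nu$ is convex whenever $\nu\preceq\nu'$.
\end{enumerate}
In particular, a loss-based measure is fully certifiable if and only if $\Phi\in\mathcal L$.
\end{thm}

No smoothness of $\Phi$ is assumed; it is part of the conclusion. The function $1/\Phi''$ is constant for $R^2$ and equals $t(1-t)$ for deviance, so both are fully certifiable. For $R^2$, this recovers what floodgate achieves. Accuracy and AUC violate (i). Smoothness of the loss is not enough: the spherical score has $\Phi(t)=\{t^2+(1-t)^2\}^{1/2}$, and $1/\Phi''=\Phi^3$ is strictly convex.

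\subsection{Exact values for AUC and accuracy}

Let $q(\cdot\mid z)$ be the conditional quantile function of $\mu(X)$ given $Z=z$, and put
\[b(t):=E\{q(t\mid Z)\},\qquad 0<t<1.\]

\begin{thm}\label{thm:closed}
For every $P$, the following hold.
\begin{enumerate}
\item[(a)] For a rank-based measure with $\Phi\in\mathcal L$, we have $\lth(P)=\int_0^1\Phi\{b(t)\}\,dt-\Phi(\bar\mu)$. In particular,
\begin{equation}\label{eq:auc}
\lpsi_{\rm AUC}(P)=\frac{\int_0^1\{b(t)-\bar\mu\}^2dt}{2\bar\mu(1-\bar\mu)}=\frac12\max_G\left\{1-\frac{E(Y-G)^2}{\var(Y)}\right\},
\end{equation}
where $G$ ranges over the functions of $X$ and independent noise that are independent of $Z$.
\item[(b)] For classification accuracy,
\begin{equation}\label{eq:acc}
\lpsi_{\rm acc}(P)=2E\left(\min_{c\in\mathbb R}E\left[\left\{|\mu(X)-c|-\tfrac14\right\}_+\,\middle|\,Z\right]\right).
\end{equation}
\end{enumerate}
\end{thm}

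The function $b$ is the quantile function of the Wasserstein barycenter of the conditional laws of the risk. The second equality in \eqref{eq:auc} is known from the theory of fair regression \citep{chzhen,legouic}; the first is the new statement. It shows that $\lpsi_{\rm AUC}>0$ whenever $Y$ and $W$ are conditionally dependent. By Jensen's inequality, it also gives
\[\lpsi_{\rm AUC}\le\tfrac12\psi_{R^2},\]
with equality if $W$ is independent of $Z$ and the risk is additive in the two. Formula \eqref{eq:acc} is more severe. It vanishes exactly when the conditional essential range of $\mu(X)$ given $Z$ almost surely has diameter at most $1/2$.

\subsection{Implementation with an arbitrary algorithm}

The bound in Theorem~\ref{thm:limit}(b) is not meant for computation. For the four main examples, we now give explicit bounds. Let $f:\mathcal X\to[0,1]$ be any estimate of $\mu$ built from separate data, treated as fixed, and let $f_s(z):=\int f(w,z)Q(dw\mid z)$. We define a bounded score $\xi$ for each observation.

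\emph{Loss-based measures with non-affine $\Phi\in\mathcal L$.} With $f$ restricted to a compact interval $I\subset(0,1)$, let
\[\xi:=[\Phi'\{f(X)\}-\Phi'\{f_s(Z)\}]\{Y-f(X)\}+\int\Phi\{f(w,Z)\}Q(dw\mid Z)-\Phi\{f_s(Z)\}.\]
For $R^2$, this is a variant of floodgate. For deviance, its mean is a variational bound on conditional mutual information of the type in \citet{agakov}.

\emph{AUC.} Let $T_f$ be the conditional rank of $f(X)$, and let $b_f$ be defined like $b$ with $f$ in place of $\mu$. Let $\widehat b:[0,1]\to[0,1]$ be any fixed estimate of $b_f$, such as an average of conditional quantile functions over training values of $Z$. With $g:=\widehat b-\int_0^1\widehat b$, let
\[\xi:=g(T_f)(2Y-1)-\int_0^1g^2.\]

\emph{Accuracy.} Let $c(z)$ be the smallest minimizer in $[\frac14,\frac34]$ of $c\mapsto E[\{|f(X)-c|-\frac14\}_+\mid Z=z]$. Set $a_f(x)$ to the sign of $f(x)-c(z)$ if $|f(x)-c(z)|>\frac14$, and to zero if $|f(x)-c(z)|<\frac14$. At the two boundary values of $f$, choose intermediate values of $a_f$ so that $E\{a_f(X)\mid Z\}=0$; the proof of Theorem~\ref{thm:closed} shows that this is possible. Let
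\[\xi:=a_f(X)(2Y-1)-\tfrac12|a_f(X)|.\]

In each case, let $\bar\xi_n$ and $s_n^2$ be the sample mean and unbiased sample variance of the $n\ge2$ scores. Let $M$ be the length of a fixed interval that contains all possible scores, and define
\[L:=\left\{\bar\xi_n-s_n\sqrt{\frac{2\log(2/\alpha)}{n}}-\frac{7M\log(2/\alpha)}{3(n-1)}\right\}_+.\]

\begin{thm}\label{thm:bounds}
For every $P\in\mathcal M_Q$ and all choices of $f$ and $\widehat b$, we have $P\{L>\lth(P)\}\le\alpha$. Put $e:=\|f-\mu\|_{L_2(P)}$ and $r:=e+\|\widehat b-b_f\|_{L_2[0,1]}+n^{-1/2}$. Then, for a constant $C$ depending only on $\alpha$, $M$, $\Phi$ and $I$,
\[E(\lth-L)_+\le C\times\begin{cases}e^2+(\theta/n)^{1/2}+1/n&\text{for loss-based measures with }\Phi\in\mathcal L,\\ r\,\lth^{1/2}+r^2&\text{for the AUC},\\ e+n^{-1/2}&\text{for accuracy}.\end{cases}\]
\end{thm}

The quality of the algorithm thus affects how large the bound is, but never its coverage.

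\subsection{Inference under the zero-importance null hypothesis}

Rejecting when $L>0$ gives a test of $\psi=0$ with level $\alpha$ at every sample size. For $R^2$ and deviance, its power tends to one once $\theta/(e^2+1/n)\to\infty$. For the AUC, the same holds once $\lth/r^2\to\infty$. With a good algorithm, these tests detect importance far below the order $n^{-1/2}$ required by the sample-splitting test of \citet{wgsc}.

Accuracy behaves differently. Apply Theorem~\ref{thm:limit}(a), or more directly Lemma~\ref{lem:hide} with the refinement that attains \eqref{eq:acc}. If $Z$ has no atoms and $W$ never moves the risk by more than $1/2$, then no test with level $\alpha$ over $\mathcal M_Q$ has power above $\alpha$. Proposition~\ref{prop:margin} below gives a local version of this fact under the conditions of \citet{wgsc}.

\section{Extensions to partially trusted algorithms and estimated covariate laws}\label{sec:ext}

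Suppose now that the analyst has fixed pilot estimates $f$ of $\mu$ and $\widehat Q$ of $Q$, and sets $f_s(z):=\int f(w,z)\widehat Q(dw\mid z)$. The analyst assumes only that the true distribution lies in
\[\mathcal P(\varepsilon,\delta):=\left\{P:\ E_P\{\mu_s(Z)-f_s(Z)\}^2\le\varepsilon^2,\ \ E_P\{h^2(Z)\}\le\delta^2\right\},\]
where $h^2(z):=\int\{dQ(\cdot\mid z)^{1/2}-d\widehat Q(\cdot\mid z)^{1/2}\}^2$ and $\varepsilon,\delta\in[0,1]$. Section~\ref{sec:known} corresponds to $\varepsilon=1$ and $\delta=0$. We measure the price of validity by
\[\rho_n(\varepsilon,\delta):=\sup_{(f,\widehat Q)}\ \inf_L\ \sup_{P_0}\ E_0\{\psi(P_0)-L\}_+.\]
Here $L$ ranges over the bounds valid over $\mathcal P(\varepsilon,\delta)$, and $P_0$ ranges over the distributions for which the pilots are exact, that is, $\mu=f$ and $Q=\widehat Q$. This is the amount that must be given up, even when the algorithms are perfect, to guard against the possibility that they are not.

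\begin{thm}\label{thm:quarter}
Suppose that (H1) holds and the measure is not fully certifiable. Then there is a constant $c>0$ such that $\rho_n(\varepsilon,\delta)\ge c\varepsilon^2$ for all $n$, $\varepsilon$ and $\delta$.
\end{thm}

Theorems~\ref{thm:limit} and~\ref{thm:quarter} divide the measures satisfying (H1) into two classes. In the first, a known $Q$ yields consistent valid bounds with no assumption on the algorithm. In the second, $\rho_n=O(n^{-1/2})$ forces $\varepsilon=O(n^{-1/4})$, even when $Q$ is known.

For smooth losses we can find the order of $\rho_n$. Let $I\subset(0,1)$ be a nondegenerate compact interval on which $\Phi''$ is continuous and positive, and put $\omega:=1/\Phi''$. In the next theorem the target is $\theta_\Phi$, and all risk functions and pilots $f$ take values in $I$. We call $\omega$ strongly concave if $t\mapsto\omega(t)+c_\omega t^2$ is concave on $I$ for some $c_\omega>0$.

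\begin{thm}\label{thm:price}
With constants depending only on $\alpha$, $\Phi$ and $I$, we have $\rho_n(\varepsilon,\delta)\asymp n^{-1/2}+\Delta$, where
\[\Delta:=\begin{cases}\min(\varepsilon,\delta)^2&\text{if $\omega$ is strongly concave, as for deviance},\\ \varepsilon\min(\varepsilon,\delta)&\text{if $\omega$ is constant, as for $R^2$},\\ \varepsilon^2&\text{if $\omega$ is not concave on $I$}.\end{cases}\]
In each case there is a valid bound with $E_P(\theta-L)_+\lesssim n^{-1/2}+\Delta+\|f-\mu\|^2_{L_2(P)}$ at every $P\in\mathcal P(\varepsilon,\delta)$. For any concave $\omega$, the order of $\rho_n$ lies between those of the first two cases.
\end{thm}

The product in the second case is the familiar doubly robust remainder. The first case is stronger. For deviance, an $n^{-1/4}$ rate for either one of the two nuisances keeps the price at order $n^{-1/2}$, with no assumption on the other. For $R^2$, an analyst who makes no assumption on the regression needs $\delta=O(n^{-1/2})$. The upper bounds are attained by the plug-in estimator of \citet{wgsc}, evaluated at $(f,f_s)$ as in \citet{reyero}, minus an allowance.

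For accuracy and AUC, \citet{wgsc} assume more than an $L_2$ rate. They require margin conditions, which hold when $\mu(X)$ and $\mu_s(Z)$ have bounded densities, and they measure errors in the supremum norm. These assumptions do not remove the obstruction. Let $Z=(Z_1,Z_2)$, and let $Z_1$, $Z_2$ and $W$ be independent and uniform on $[-\frac18,\frac18]$, $[0,1]$ and $\{-1,1\}$, respectively. Let $P_\tau$ have risk $f_\tau(x):=\frac12+z_1+\tau w$. Let $\mathcal P^\infty_\tau(\varepsilon)$ consist of the distributions with this law of $X$ for which $\|\mu-f_\tau\|_\infty\le\varepsilon$ and both $\nu$ and $\nu_s$ have densities bounded by $8$.

\begin{prop}\label{prop:margin}
Let $0<\varepsilon\le1/8$ and let $n$ be arbitrary.
\begin{enumerate}
\item[(a)] For accuracy and for AUC, every $L$ valid over $\mathcal P^\infty_{1/4}(\varepsilon)$ satisfies $L\le\psi(P_{1/4})-2\varepsilon^2$ with $P_{1/4}$-probability at least $1-\alpha$.
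\item[(b)] For accuracy, $\psi(P_{\varepsilon/2})=\varepsilon^2$. Every test of $\psi=0$ with level $\alpha$ over $\mathcal P^\infty_{\varepsilon/2}(\varepsilon)$ has power at most $\alpha$ at $P_{\varepsilon/2}$.
\end{enumerate}
\end{prop}

A test that keeps its level whenever the pilot errors are $o(n^{-1/4})$ therefore has no asymptotic power against these alternatives when their accuracy importance is $o(n^{-1/2})$. In this sense, the sample-splitting test of \citet{wgsc} has the optimal rate for accuracy.

\section{Numerical illustration}\label{sec:num}

The values in this section are computed from the formulas above. First, let $W$ be a fair coin that is independent of $Z$ and moves the risk from $\frac12-\tau$ to $\frac12+\tau$. Its importance is $\tau$ for both accuracy and AUC, and the certifiable values are $(2\tau-\frac12)_+$ and $2\tau^2$; see Table~\ref{tab}. The case $\tau=\frac14$ shows the mechanism. The pair of risks $(\frac14,\frac34)$ is the average of $(0,\frac12)$ and $(\frac12,1)$, and in neither of these two hidden strata does $W$ improve classification.

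\begin{table}[ht]
\centering
\caption{Importance $\psi$ and certifiable importance $\lpsi$ of a fair coin.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
&$R^2$&Deviance&\multicolumn{2}{c}{Accuracy}&\multicolumn{2}{c}{AUC}\\
Risks&$\psi=\lpsi$&$\psi=\lpsi$&$\psi$&$\lpsi$&$\psi$&$\lpsi$\\
\midrule
0.40, 0.60&0.040&0.029&0.100&0&0.100&0.020\\
0.25, 0.75&0.250&0.189&0.250&0&0.250&0.125\\
0.10, 0.90&0.640&0.531&0.400&0.300&0.400&0.320\\
\bottomrule
\end{tabular}
\end{table}

Second, consider a probit model without intercept in which $W$ and $Z$ are independent standard normal variables. Suppose that they explain fractions $A$ and $B$ of the variance of the latent response. The formula for Gaussian orthant probabilities gives
\[\psi_{\rm AUC}=\frac{\arcsin(1-B)-\arcsin(1-A-B)}{\pi},\qquad\lpsi_{\rm AUC}=\frac{\arcsin A}{\pi}.\]
The simulations of \citet{wgsc} use coefficients $(2.5,3.5)$, which make the outcome nearly deterministic. The two importances are $0.105$ and $0.221$, of which $0.104$ and $0.216$ are certifiable. With coefficients $(0.25,0.35)$, the importances are $0.034$ and $0.076$, of which only $0.017$ and $0.033$ are certifiable.

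\section{Discussion}\label{sec:disc}

Under the $n^{-1/4}$ conditions, one theory of inference covers all the usual predictiveness measures. Without those conditions, the choice of measure decides what the data can establish. A gain in deviance or $R^2$ can be certified in full, and deviance is the more tolerant of errors in the covariate law. A gain in AUC can be certified up to the value in \eqref{eq:auc}. A gain in accuracy can be certified only for very strong features. When the convergence of the algorithms is in doubt, these results favor reporting deviance-based importance.

Our results have several limits. They concern binary outcomes and lower bounds. Theorem~\ref{thm:limit} requires $Z$ to have no atoms; if $Z$ takes few values, $\mu_s$ can be estimated directly. The error bounds for AUC and accuracy in Theorem~\ref{thm:bounds} are of first order in $e$, and we do not claim that they are optimal. We have also not determined the exact order of $\rho_n$ when $\omega$ is concave but neither constant nor strongly concave.

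\newpage
\section*{SUPPLEMENTARY MATERIAL}

\section{Proof of theorems}

\subsection{Two lemmas}

The first lemma shows that an unobserved covariate can be hidden inside $Z$. It allows $U$ to be dependent on $W$, which is needed for Theorem~\ref{thm:price}. Let $\tP$ be a law of $(W,Z,U,Y)$ with $(W,Z,Y)$-margin $P_0$, under which $U$ is uniform and independent of $Z$. For each $m$, fix a partition of the sample space of $Z$ into $m$ cells of probability $1/m$; such partitions exist if $Z$ has no atoms. For $u\in[0,1]^m$, define $P^u$ as follows. The variable $Z$ has its law under $P_0$. For $z$ in the $j$th cell, $(W,Y)$ has conditional law $\tP(\cdot\mid Z=z,U=u_j)$.

\begin{lem}\label{lem:hide}
If $L$ is valid over all the $P^u$ with nondegenerate outcome, then $P_0\{L>\psi(\tP)\}\le\alpha$.
\end{lem}

\begin{proof}
Draw $u_1,\dots,u_m$ independently and uniformly, and then draw the sample from $P^u$. Given $Z_1,\dots,Z_n$ lying in distinct cells, the sample has the same conditional law as under $P_0$. Its law is therefore within $n^2/(2m)$ of $P_0^n$ in total variation.

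Let $\nu^u$ and $\nu_s^u$ be the laws of the two risks under $P^u$. For continuous $g$ on $[0,1]$, the integral $\int g\,d\nu^u$ is a sum of $m$ independent terms bounded by $\|g\|_\infty/m$, and its mean is $\int g\,d\tnu$. The same holds for $\nu^u_s$ and $\tnu_s$. Hence $(\nu^u,\nu_s^u)\to(\tnu,\tnu_s)$ weakly in probability, and $\psi(P^u)\to\psi(\tP)$ in probability by (H1). For $\eta>0$,
\[P_0\{L>\psi(\tP)+\eta\}\le\frac{n^2}{2m}+\alpha+\Pr\{\psi(P^u)\text{ is undefined or exceeds }\psi(\tP)+\eta\}.\]
Let $m\to\infty$ and then $\eta\to0$.
\end{proof}

The lemma also applies to tests. If $\psi(P^u)=0$ for all $u$, so that $\psi(\tP)=0$, take $L$ to be the indicator of rejection.

For continuous $\Phi$ and a random variable $A\in[0,1]$, define
\[J_\Phi(A):=E\Phi(A)-\Phi(EA),\qquad j_\Phi(t,d):=\tfrac12\Phi(t+d)+\tfrac12\Phi(t-d)-\Phi(t),\]
the latter for $|d|\le\min(t,1-t)$. For smooth $\Phi$, the next lemma is essentially due to \citet{latala} and \citet{chafai}. We give a proof that assumes only continuity. By rescaling, the lemma holds on any compact interval.

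\begin{lem}\label{lem:lo}
If $\Phi\in\mathcal L$, then $A\mapsto J_\Phi(A)$ is convex on every probability space. Conversely, if $j_\Phi$ is convex, then $\Phi\in\mathcal L$.
\end{lem}

\begin{proof}
Let $\Phi\in\mathcal L$ be non-affine, and put $\omega=1/\Phi''$. If $A$ takes values in a compact subset of $(0,1)$, the second derivative of $J_\Phi$ at $A$ in a bounded direction $B$ is
\begin{equation}\label{eq:cs}
E\frac{B^2}{\omega(A)}-\frac{(EB)^2}{\omega(EA)}\ \ge\ (EB)^2\left\{\frac1{E\omega(A)}-\frac1{\omega(EA)}\right\}\ \ge\ 0,
\end{equation}
by the Cauchy--Schwarz and Jensen inequalities. Convexity for general $A$ follows by continuity.

Conversely, suppose that $j_\Phi$ is convex. Let $\Phi_\eta$ be the convolution of $\Phi$ with a smooth probability density supported on $[-\eta,\eta]$. Then $j_{\Phi_\eta}$ is convex on its domain. So is $(t,d)\mapsto d^2\Phi_\eta''(t)=\lim_{r\to0}2j_{\Phi_\eta}(t,rd)/r^2$ on $(\eta,1-\eta)\times\mathbb R$. In particular, the fourth derivative of $\Phi_\eta$ is nonnegative. Letting $\eta\to0$ shows that the fourth distributional derivative of $\Phi$ is nonnegative. Thus $\Phi''$ is a convex, hence continuous, function on $(0,1)$. The same limit now shows that $d^2\Phi''(t)$ is jointly convex, and so $\Phi''\ge0$.

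Suppose that $\Phi''(t_0)=0$. For any $t\in(0,1)$, we can write $(t,1)=\lambda(t_0,1/\lambda)+(1-\lambda)(t_1,0)$ with $\lambda,t_1\in(0,1)$. Joint convexity gives $\Phi''(t)\le0$, so $\Phi$ is affine. Otherwise $\omega=1/\Phi''$ is well defined. Let $(\bar t,\bar\omega)$ be a convex combination of $(t_1,\omega(t_1))$ and $(t_2,\omega(t_2))$. Joint convexity gives $\bar\omega^2/\omega(\bar t)\le\bar\omega$, so $\omega$ is concave.
\end{proof}

Since $J_\Phi$ is also continuous in $L_1$, Jensen's inequality gives, for $\Phi\in\mathcal L$ and any jointly measurable family $(A_u)$ with values in $[0,1]$,
\begin{equation}\label{eq:jensen}
\int_0^1J_\Phi(A_u)\,du\ \ge\ J_\Phi\left(\int_0^1A_u\,du\right).
\end{equation}

\subsection{Proof of Theorem \ref{thm:limit}}

For a refinement $\tP$ of $P_0$, every $P^u$ has the same law of $X$ as $P_0$. Part (a) follows from Lemma~\ref{lem:hide} on letting $\psi(\tP)$ decrease to $\lpsi(P_0)$. We prove (b) in three steps.

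\emph{Step 1: reduction to an independent feature.} Recode $W$ and $Z$ to take values in $[0,1]$. Since $Q$ is known, the conditional rank $T$ of $W$ can be generated for each observation. Let $P^*$ be the law of $(T,Z,Y)$ under $P$. It belongs to the set $\mathcal M^*$ of laws on $[0,1]^2\times\{0,1\}$ under which $T$ is uniform and independent of $Z$ and $Y$ is nondegenerate. The two risks are unchanged, so $\psi(P^*)=\psi(P)$.

If $\tmu$ is a refinement of $P^*$, then $(w,z,u)\mapsto E\{\tmu(T,z,u)\mid W=w,Z=z\}$ is a refinement of $P$. It has the same reduced risk, and its full risk is a conditional expectation of $\tmu(T,Z,U)$. By (H1), $\lpsi(P^*)\ge\lpsi(P)$.

\emph{Step 2: semicontinuity.} We claim that if $P_k\in\mathcal M^*$ converge weakly to $P_0^*$, then
\begin{equation}\label{eq:lsc}
\liminf_k\psi(P_k)\ge\lpsi(P_0^*).
\end{equation}
Let $\mathcal K$ be the set of arrays $\kappa=(\kappa_D)$ with entries in $[0,1]$, indexed by the dyadic intervals $D\subset[0,1)$, in which each entry is the average of the entries for its two halves. This set is compact and metrizable in the product topology. Put $\kappa^j(t):=\kappa_D$, where $D$ is the interval of length $2^{-j}$ containing $t$, and $\kappa^\infty:=\limsup_j\kappa^j$. By martingale convergence, $\kappa^j\to\kappa^\infty$ almost everywhere, and $\int_D\kappa^\infty=|D|\kappa_D$.

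Let $\kappa_k(z)\in\mathcal K$ be the array of dyadic averages of the risk $\mu_k(\cdot,z)$ of $P_k$. Pass to a subsequence along which $\psi(P_k)$ tends to its lower limit and the law of $(Z,\kappa_k(Z))$ under $P_k$ converges. In the limit, $Z$ has its law under $P_0$. Any probability kernel into a Borel space is the image of a uniform variable under a jointly measurable map \citep[Lemma 3.22]{kallenberg}. The limit is therefore the law of $(Z,\kappa(Z,U))$ for a measurable map $\kappa$ and an independent uniform $U$.

Define $\tmu(t,z,u):=\kappa(z,u)^\infty(t)$. For continuous $g$ and dyadic $D$,
\[E\{g(Z)|D|\kappa_D\}=\lim_kE_{P_k}\{g(Z)1(T\in D)Y\}=E_{P_0^*}\{g(Z)1(T\in D)Y\},\]
because the boundary of $D$ has probability zero. Hence $\tmu$ defines a refinement $\tP$ of $P_0^*$, with reduced risk $\kappa^0$.

Write $H[A]$ for $H$ evaluated at the law of $A$. The reduced oracle predictiveness under $P_k$ is $H[\kappa_k^0]$, which tends to $H[\kappa^0]$. For each $j$, monotonicity shows that the full oracle predictiveness is at least $H[\kappa_k^j(T)]$, which tends to $H[\kappa^j(T)]$ as $k\to\infty$. Finally, $H[\kappa^j(T)]\to H[\kappa^\infty(T)]$ as $j\to\infty$. Thus $\lim_k\psi(P_k)\ge\psi(\tP)$, which proves \eqref{eq:lsc}.

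\emph{Step 3: the bound.} Let $g_1,g_2,\dots$ be dense in the unit ball of the continuous functions on $[0,1]^2\times\{0,1\}$. Then $\dist(P,P')^2:=\sum_j2^{-j}(\int g_j\,dP-\int g_j\,dP')^2$ metrizes weak convergence. The empirical law $P_n$ of the $(T_i,Z_i,Y_i)$ satisfies $E\dist(P_n,P^*)^2\le1/n$. Put $r_n^2:=1/(\alpha\sqrt n)$ and
\[L_n:=\inf\{\psi(P'):P'\in\mathcal M^*,\ \dist(P',P_n)<r_n\},\]
with $L_n:=0$ if the set is empty. The infimum is upper semicontinuous in $P_n$, so $L_n$ is measurable.

By Markov's inequality, $\dist(P_n,P^*)<r_n$ with probability at least $1-\alpha/\sqrt n$. So $L_n$ is valid at level $\alpha/\sqrt n$, and part (a) gives $P_0\{L_n>\lpsi(P_0)\}\le\alpha/\sqrt n$. On the event $\dist(P_n,P_0^*)<r_n$, every $P'$ in the infimum is within $2r_n\to0$ of $P_0^*$. By \eqref{eq:lsc} and Step 1, $P_0\{L_n<\lpsi(P_0)-\eta\}\to0$ for every $\eta>0$. \qed

\subsection{Proof of Theorem \ref{thm:full}}

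\emph{Sufficiency.} Let $\tP$ refine $P$. Applying \eqref{eq:jensen} to $A_u=\tmu(\cdot,z,u)$ under $Q(\cdot\mid z)$ and averaging over $z$ gives $\theta_\Phi(\tP)\ge\theta_\Phi(P)$ for every $\Phi\in\mathcal L$. Put $\nu(r):=(1-r)\nu_s+r\nu$, and define $\tnu(r)$ likewise. Since $\nu\preceq\tnu$ and $\nu_s\preceq\tnu_s$, we have $\nu(r)\preceq\tnu(r)$. The map $\Phi\mapsto\theta_\Phi$ is linear, and it is nonnegative on convex functions. Using (H2), then (ii), and then (i),
\[\psi(\tP)=\int_0^1\theta_{\Phi_{\tnu(r)}}(\tP)\,dr\ \ge\int_0^1\theta_{\Phi_{\nu(r)}}(\tP)\,dr\ \ge\int_0^1\theta_{\Phi_{\nu(r)}}(P)\,dr=\psi(P).\]

\emph{Necessity.} Fix $\nu\in\mathcal N$ and $(t,d)$ with $|d|\le\min(t,1-t)$. Let $W$ be uniform on $\{-1,1\}$ and independent of a uniform $Z$. Define $P_\lambda$ through two strata of $Z$. On the first, of probability $1-\lambda$, the risk is a function of $Z$ with conditional law $\nu$. On the second, the risk is $t+dW$. The laws of the full and reduced risks differ by $\lambda(\frac12\delta_{t+d}+\frac12\delta_{t-d}-\delta_t)$, where $\delta_t$ is a point mass, and both tend to $\nu$ as $\lambda\to0$. By (H2),
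\[\psi(P_\lambda)/\lambda\longrightarrow j_{\Phi_\nu}(t,d).\]

Suppose that $(t,d)$ is the midpoint of $(t_1,d_1)$ and $(t_2,d_2)$. Refine the second stratum by using risk $t_1+d_1W$ if $U\le\frac12$ and $t_2+d_2W$ otherwise. The corresponding limit is $\frac12j_{\Phi_\nu}(t_1,d_1)+\frac12j_{\Phi_\nu}(t_2,d_2)$. Full certifiability therefore makes the continuous function $j_{\Phi_\nu}$ midpoint convex, hence convex. Lemma~\ref{lem:lo} gives (i).

If $\nu\preceq\nu'$, refine the first stratum instead, using the coupling that defines $\preceq$, so that the risk there has law $\nu'$. The limit is now $j_{\Phi_{\nu'}}(t,d)$. Hence $j_{\Phi_{\nu'}-\Phi_\nu}\ge0$ everywhere, which gives (ii).

For a loss-based measure, apply the result to $H(\nu)=\int\Phi\,d\nu$, for which $\Phi_\nu=\Phi$. \qed

\subsection{Proof of Theorem \ref{thm:closed}}

\emph{Rank-based measures: lower bound.} Let $T$ be any function of $X$ and independent noise that is independent of $Z$. We show that
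\begin{equation}\label{eq:rank}
\lth(P)\ \ge\ J_\Phi\{E(Y\mid T)\}.
\end{equation}
Let $R$ be the rank of $\mu_s(Z)$, formed with fresh noise, and let $\nu_T$ be the conditional law of $\mu(X)$ given $T$. Since $R$ is independent of $T$, it is uniform given $T$. Two applications of \eqref{eq:gamma} give
\[\Gamma_\Phi(\nu_s)=E\{\mu_s(Z)\ell(R)\}=E\{\mu(X)\ell(R)\}\le E\,\Gamma_\Phi(\nu_T).\]
By the integral formula in \eqref{eq:gamma} and by \eqref{eq:jensen},
\[\theta(P)\ \ge\ \Gamma_\Phi(\nu)-E\,\Gamma_\Phi(\nu_T)=\int_0^1J_\Phi[P\{\mu(X)>u\mid T\}]\,du\ \ge\ J_\Phi\{E(Y\mid T)\}.\]
Under any refinement, $T$ is independent of $(Z,U)$ and the law of $(T,Y)$ is unchanged. The same bound therefore holds for $\theta(\tP)$, which proves \eqref{eq:rank}.

Now let $T$ be the conditional rank of $\mu(X)$. Then $E(Y\mid T)=E\{q(T\mid Z)\mid T\}=b(T)$, and so $\lth(P)\ge\int_0^1\Phi(b)-\Phi(\bar\mu)$.

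\emph{Rank-based measures: upper bound.} Take $\tmu(x,u):=1\{u<\mu(x)\}$. The full risk is Bernoulli with mean $\bar\mu$, so $\Gamma_\Phi(\tnu)=-\Phi(\bar\mu)$. The reduced risk is $1-F(U\mid Z)$, where $F(\cdot\mid z)$ is the conditional distribution function of $\mu(X)$. For $0<t<1$,
\[\tnu_s(1-t,1]=P\{F(U\mid Z)<t\}=P\{U<q(t\mid Z)\}=b(t).\]
Hence $\Gamma_\Phi(\tnu_s)=-\int_0^1\Phi(b)$, and this refinement attains the lower bound.

For the AUC, $J_\Phi$ is the variance, which gives the first equality in \eqref{eq:auc}. For admissible $G$, inequality \eqref{eq:rank} gives $\var(Y)-E(Y-G)^2\le\var\{E(Y\mid G)\}\le\lth(P)$, with equality at $G=b(T)$. This gives the second.

\emph{Accuracy: lower bound.} Comparing the Bayes classifier with the two constant classifiers, given $Z$, yields
\begin{equation}\label{eq:accmin}
\psi(P)=E\min\big(E[\{2\mu(X)-1\}_+\mid Z],\ E[\{1-2\mu(X)\}_+\mid Z]\big).
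\end{equation}
For $|a|\le1$ and all $t$ and $c$,
\begin{equation}\label{eq:hinge}
2a(t-c)-\tfrac12|a|\ \le\ 2\left(|t-c|-\tfrac14\right)_+.
\end{equation}
For $t\in[0,1]$, the right side equals $(2t-1)_+$ when $c=\frac14$, and $(1-2t)_+$ when $c=\frac34$. Suppose that $|a(X)|\le1$ and $E\{a(X)\mid Z\}=0$. Then the conditional mean of the left side, at $t=\mu(X)$, does not depend on $c$. It is therefore at most each term of the minimum in \eqref{eq:accmin}. Since also $E\{a(X)\mid Z,U\}=0$, the argument applies to every refinement, and
\begin{equation}\label{eq:acccert}
\lpsi(P)\ \ge\ E\left\{a(X)(2Y-1)-\tfrac12|a(X)|\right\}.
\end{equation}

The convex function of $c$ minimized in \eqref{eq:acc} is nonincreasing for $c\le\frac14$ and nondecreasing for $c\ge\frac34$. Its smallest minimizer $c=c(z)$ in $[\frac14,\frac34]$ is thus a global minimizer, and it is measurable in $z$. The one-sided derivatives at $c$ give
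\[P(\mu>c+\tfrac14\mid Z)\le P(\mu\le c-\tfrac14\mid Z),\qquad P(\mu<c-\tfrac14\mid Z)\le P(\mu\ge c+\tfrac14\mid Z).\]
So $1(\mu>c+\frac14)-1(\mu\le c-\frac14)$ has nonpositive conditional mean, and $1(\mu\ge c+\frac14)-1(\mu<c-\frac14)$ has nonnegative conditional mean. Some convex combination $a_\mu$ of the two, with weights depending on $z$, has conditional mean zero. It gives equality in \eqref{eq:hinge} at $t=\mu(x)$ and $c=c(z)$. With $a=a_\mu$, the right side of \eqref{eq:acccert} is therefore the right side of \eqref{eq:acc}.

\emph{Accuracy: upper bound.} Put $\lambda:=2c(z)-\frac12\in[0,1]$, so that $c-\frac14=\lambda/2$ and $c+\frac14=(1+\lambda)/2$. With $\mu=\mu(x)$, define
\[(\mu^-,\mu^+):=\begin{cases}(0,\ \mu/\lambda)&\text{if }\mu<\lambda/2,\\ (\mu-\lambda/2,\ \mu-\lambda/2+1/2)&\text{if }\lambda/2\le\mu\le(1+\lambda)/2,\\ ((\mu-\lambda)/(1-\lambda),\ 1)&\text{if }\mu>(1+\lambda)/2.\end{cases}\]
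In each case $\mu^\pm\in[0,1]$, $\lambda\mu^++(1-\lambda)\mu^-=\mu$, and
\[\lambda(1-2\mu^+)_++(1-\lambda)(2\mu^--1)_+=2\left(|\mu-c|-\tfrac14\right)_+.\]
Let $\tmu$ equal $\mu^+$ if $u\le\lambda$ and $\mu^-$ otherwise. In \eqref{eq:accmin} for this refinement, bound the minimum by its second term when $U\le\lambda$ and by its first term otherwise. This shows that $\psi(\tP)$ is at most the right side of \eqref{eq:acc}. \qed

\subsection{Proof of Theorem \ref{thm:bounds}}

Theorem 4 of \citet{maurer} states that, for independent and identically distributed variables in an interval of length $M$, the expression inside the braces defining $L$ exceeds $E\xi$ with probability at most $\alpha$. Validity therefore follows once $E\xi\le\lth$. Moreover, $Es_n^2=\var(\xi)$, so that
\begin{equation}\label{eq:short}
E(\lth-L)_+\ \le\ \lth-E\xi+C\{\var(\xi)/n\}^{1/2}+C/n.
\end{equation}
It remains to bound the mean and variance of each score.

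\emph{Loss-based measures.} Here $\lth=\theta$. Given $Z$, the mean of $\xi$ is $J_\Phi(f)$ plus the derivative of $J_\Phi$ at $f$ in the direction $\mu-f$. Lemma~\ref{lem:lo} gives $E\xi\le\theta$. Write $D(t,t'):=\Phi(t)-\Phi(t')-\Phi'(t')(t-t')\ge0$. Direct calculation gives
\[\theta-E\xi=ED(\mu,f)-ED(\mu_s,f_s)\le Ce^2,\]
since $D(t,t')\le C(t-t')^2$ on $[0,1]\times I$. Also $|\xi|\le C|f-f_s|+C\var(f\mid Z)$, so
\[E\xi^2\le CE\var(f\mid Z)\le C\{E\var(\mu\mid Z)+e^2\}\le C(\theta+e^2).\]
The last step holds because the concave function $1/\Phi''$ is bounded above. Substitution in \eqref{eq:short} gives the claim.

\emph{AUC.} Since $g(T_f)$ has mean zero, $E\xi=2E\{g(T_f)Y\}-\|g\|^2\le\var\{E(Y\mid T_f)\}$, which is at most $\lth$ by \eqref{eq:rank}. Let $g_f:=b_f-\int b_f$, $e':=\|\widehat b-b_f\|$ and $\sigma:=\lth^{1/2}$. Monotone rearrangement is a contraction in $L_2$, so $\|b_f-b\|\le e$. It follows that $|\,\|g_f\|-\sigma|\le e$ and $\|g\|\le\sigma+e+e'$. Using $E\{f(X)\mid T_f\}=b_f(T_f)$,
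\[E\xi=\|g_f\|^2-\|g-g_f\|^2+2E\{g(T_f)(\mu-f)\}\ \ge\ \sigma^2-4\sigma e-2(e+e')^2.\]
Finally, $\var(\xi)\le\|g\|^2$, and \eqref{eq:short} gives the claim.

\emph{Accuracy.} We have $E\xi\le\lth$ by \eqref{eq:acccert}. Let $K(f)$ be the right side of \eqref{eq:acc} with $f$ in place of $\mu$. Then $E\xi=K(f)+2E\{a_f(\mu-f)\}$ and $|K(f)-K(\mu)|\le2e$. Hence $E\xi\ge\lth-4e$, and $\xi$ is bounded. \qed

\subsection{Proof of Theorem \ref{thm:quarter}}

Choose $P$ and a refinement with $\gamma:=\psi(P)-\psi(\tP)>0$. Let $\varepsilon>0$ and $k:=\lceil\varepsilon^{-2}\rceil$. Take the remaining features to be $Z':=(Z,U,S)$, where $S$ is a further independent uniform variable, so that $Z'$ has no atoms. For $0\le j\le k$, let $P_{(j)}$ have risk $\tmu(X,U)$ if $S\le j/k$ and $\mu(X)$ otherwise. Then $\psi(P_{(0)})=\psi(P)$ and $\psi(P_{(k)})=\psi(\tP)$. For some $j<k$, therefore,
\[\psi(P_{(j)})-\psi(P_{(j+1)})\ \ge\ \gamma/k\ \ge\ \gamma\varepsilon^2/2.\]

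Take the pilots to be exact at $P_{(j)}$. Refine $P_{(j)}$ with a new uniform variable $U''$, using risk $\tmu(X,U'')$ on the event $j/k<S\le(j+1)/k$ and changing nothing elsewhere. The two risks then have the same laws as under $P_{(j+1)}$. Every associated $P^u$ has the covariate law of $P_{(j)}$, and its risks differ from the pilots only on an event of probability $1/k\le\varepsilon^2$. Thus $P^u\in\mathcal P(\varepsilon,0)$. By Lemma~\ref{lem:hide}, any valid $L$ is at most $\psi(P_{(j+1)})$ with $P_{(j)}$-probability at least $1-\alpha$. Hence $\rho_n(\varepsilon,\delta)\ge(1-\alpha)\gamma\varepsilon^2/2$. \qed

\subsection{Proof of Theorem \ref{thm:price}}

\emph{Upper bounds.} Define the bounded score
\[\zeta:=\{\Phi(f)+\Phi'(f)(Y-f)\}-\{\Phi(f_s)+\Phi'(f_s)(Y-f_s)\},\]
whose sample mean is the plug-in estimator. With $D$ as in the proof of Theorem~\ref{thm:bounds},
\[E\zeta-\theta=EB(Z),\qquad B(z):=D\{\mu_s(z),f_s(z)\}-E\{D(\mu,f)\mid Z=z\}.\]
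We show that $EB(Z)\le C\Delta$. Fix $z$, and take moments under $Q(\cdot\mid z)$. Put $e:=|\mu_s-f_s|$, $h:=h(z)$, $m:=Ef$ and $\sigma^2:=\var(f)$. We always have $B\le Ce^2$, which settles the third case.

Now let $\omega$ be concave. We have $d\widehat Q-dQ=(d\widehat Q^{1/2}-dQ^{1/2})^2+2\,dQ^{1/2}(d\widehat Q^{1/2}-dQ^{1/2})$. Integrating $f-m$ against this identity and using the Cauchy--Schwarz inequality gives
\[|f_s-m|\le h^2+2\sigma h\le3h.\]
By the definition of $D$,
\begin{equation}\label{eq:three}
D(\mu_s,f_s)-D(\mu_s,m)=\{\Phi'(m)-\Phi'(f_s)\}(\mu_s-f_s)-D(f_s,m)\le Ce(h^2+\sigma h).
\end{equation}
Put $A_r:=f+r(\mu-f)$. Taylor's formula gives $D(\mu,f)=\int_0^1(1-r)(\mu-f)^2/\omega(A_r)\,dr$, and similarly for $D(\mu_s,m)$. By \eqref{eq:cs},
\begin{equation}\label{eq:gap}
ED(\mu,f)-D(\mu_s,m)\ \ge\ \frac{(\mu_s-m)^2}{\max_I\omega^2}\int_0^1(1-r)\{\omega(EA_r)-E\omega(A_r)\}\,dr\ \ge\ 0.
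\end{equation}
Subtracting \eqref{eq:gap} from \eqref{eq:three} gives $B\le Ceh$. Together with $B\le Ce^2$ and the Cauchy--Schwarz inequality in $Z$, this gives $EB(Z)\le C\varepsilon\min(\varepsilon,\delta)$ for every concave $\omega$.

If $\omega$ is strongly concave, the expression in braces in \eqref{eq:gap} is at least $c_\omega\var(A_r)\ge c_\omega(\sigma-r\sigma')^2$, where $\sigma'^2:=\var(\mu-f)$. Moreover,
\[\int_0^1(1-r)(\sigma-r\sigma')^2dr=\frac{\sigma^2}2-\frac{\sigma\sigma'}3+\frac{\sigma'^2}{12}\ \ge\ \frac{\sigma^2}6.\]
If $e\ge6h$, then $|\mu_s-m|\ge e/2$, and so $B\le Ch^2+Ch(e\sigma)-c(e\sigma)^2\le C'h^2$. If $e<6h$, then $B\le Ce^2\le C'h^2$ as well. Hence $EB(Z)\le C\min(\varepsilon,\delta)^2$.

By Hoeffding's inequality, $L:=\bar\zeta_n-C\Delta-Cn^{-1/2}$ is valid over $\mathcal P(\varepsilon,\delta)$ for a suitable $C$. Since $\theta-E\zeta\le ED(\mu,f)\le C\|f-\mu\|_{L_2(P)}^2$, this bound has the stated accuracy.

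\emph{Lower bounds.} Let $t_0$ be the midpoint of $I$ and let $\sigma:=|I|/4$. Under $\widehat Q$, let $W$ be uniform on $\{-1,1\}$.

For the term $n^{-1/2}$, take $f(x)=t_0+\sigma w1(z>0)$. When the pilots are exact, $\theta=j_\Phi(t_0,\sigma)P(Z>0)$. Consider two such distributions that differ only in $P(Z>0)$, with values $\frac12$ and $\frac12-cn^{-1/2}$. For small $c$, the laws of the samples are within $(1-\alpha)/2$ in total variation. Validity at the second distribution then implies that, under the first, $L$ falls short of $\theta$ by at least $cj_\Phi(t_0,\sigma)n^{-1/2}$ with probability at least $(1-\alpha)/2$.

If $\omega$ is not concave on $I$, then by Lemma~\ref{lem:lo} the function $j_\Phi$ is not midpoint convex on $\{(t,d):t\pm d\in I\}$. Some distribution therefore has a refinement with smaller importance, with all risks in $I$. The proof of Theorem~\ref{thm:quarter} gives $\rho_n\ge c\varepsilon^2$.

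For the other cases, let $Z$ be uniform, and let the pilots be exact at $P_0$ with $f(x)=t_0+\sigma w$. Let $S:=\operatorname{sign}(U-\frac12)$, with the convention $\operatorname{sign}(0)=1$. Put $d:=\min(\varepsilon,\delta)/2$. For $0\le\eta\le\sigma\varepsilon/2$, define $\tP$ by
\[\tP(W=w\mid Z,U)=\frac{1+dSw}2,\qquad\tmu=f+\frac{\eta S}{1+dSW}.\]
Averaging over $S$ shows that the margin of $\tP$ is $P_0$. Since $|\tmu-f|\le2\eta\le\sigma$, the risk lies in $I$. The reduced risk is $t_0+S(\eta+d\sigma)$, which is within $\varepsilon$ of $f_s=t_0$, and $h\le d\le\delta$. Every associated $P^u$ therefore lies in $\mathcal P(\varepsilon,\delta)$. Lemma~\ref{lem:hide} gives
\[\frac{\rho_n(\varepsilon,\delta)}{1-\alpha}\ \ge\ \theta(P_0)-\theta(\tP)=j_\Phi(t_0,\eta+d\sigma)-ED(\tmu,f).\]
With $\eta=0$, the right side is $j_\Phi(t_0,d\sigma)\ge c\min(\varepsilon,\delta)^2$, whatever the shape of $\omega$. If $\Phi''$ is constant, take $\eta=\sigma\varepsilon/2$. The right side is then $\Phi''/2$ times
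\[(\eta+d\sigma)^2-\frac{\eta^2}{1-d^2}\ \ge\ 2\eta d\sigma-\tfrac43\eta^2d^2\ \ge\ \eta d\sigma=\tfrac14\sigma^2\varepsilon\min(\varepsilon,\delta).\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:margin}}

We apply Lemma~\ref{lem:hide} with cells determined by $Z_2$ alone. Let $S:=\operatorname{sign}(U-\frac12)$ as above.

(a) Refine $P_{1/4}$ by replacing $Z_1$ with $A:=Z_1+\varepsilon S$ in the risk. Under each $P^u$, both risks are mixtures of uniform variables with density $4$, so $P^u\in\mathcal P_{1/4}^\infty(\varepsilon)$. Since $|A|\le\frac14$, the full oracle accuracy remains $\frac12+E|A+W/4|=\frac34$. The reduced oracle accuracy increases by $E|A|-E|Z_1|=4\varepsilon^2$. The accuracy importance therefore falls by $4\varepsilon^2$.

For the AUC, let primes denote independent copies. Conditioning on whether $W=W'$ gives $\Gamma(\tnu)=\frac18+\frac12\Gamma(\tnu_s)$. Since $\bar\mu=\frac12$, it follows that $\psi(\tP)=\frac14-\Gamma(\tnu_s)$, and likewise $\psi(P_{1/4})=\frac14-\Gamma(\nu_s)$. Conditioning on whether $S=S'$ gives
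\[\Gamma(\tnu_s)-\Gamma(\nu_s)=\tfrac14E(2\varepsilon-|Z_1-Z_1'|)_+=\tfrac14\int_0^{2\varepsilon}(8x-16x^2)\,dx\ \ge\ 2\varepsilon^2.\]
Lemma~\ref{lem:hide} gives the claim for both measures.

(b) Let $\tau=\varepsilon/2$. Then $\psi(P_\tau)=E|Z_1+\tau W|-E|Z_1|=4\tau^2=\varepsilon^2$. Refine $P_\tau$ by replacing $Z_1$ with $A:=Z_1+\varepsilon S1(|Z_1|<\tau)$. For either value of $S$, the density of $A$ is at most $8$, so every $P^u$ lies in $\mathcal P^\infty_\tau(\varepsilon)$. Also $|A|\ge\tau$, so the classifier $1(A>0)$ is optimal for both values of $W$. Thus $\psi(P^u)=0$ for every $u$, and $\psi(\tP)=0$. Apply Lemma~\ref{lem:hide} with $L$ equal to the indicator of rejection. \qed

\end{document}
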